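# The exact second-order term in a Dvoretzky–Kiefer–Wolfowitz type inequality for planar convex sets

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Bitouzé, Laurent and Massart bounded by $2.5\exp(-2\lambda^2+C\lambda)$ the tail of an empirical process indexed by $[0,1]$ valued functions with $\mathbb L^2$ bracketing entropy $O(1/\delta)$. We determine the true second-order term for a classical class with this entropy: the convex subsets of a planar convex body, under the uniform distribution. As $\lambda\to\infty$, the supremum of the tail over all sample sizes is $\exp(-2\lambda^2+(\kappa+o(1))\lambda^{2/3})$, where $\kappa>0$ is a Pickands type constant independent of the body. In the general inequality, $C\lambda$ can be lowered to order $\lambda^{2/3}$, and by this example no further. We also find the $n^{1/3}$ correction to the upper large deviations, show that the sets responsible for an unlikely excess of points are nearly ellipses, and prove a second-order law of the iterated logarithm.

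*Key words:* empirical process, exponential inequality, convex discrepancy, limit shape, law of iterated logarithm

RÉSUMÉ. – Pour la loi uniforme sur un corps convexe du plan, nous identifions le second terme du logarithme de la queue de la discrépance convexe. Uniformément majorée en la taille de l'échantillon, cette queue vaut $\exp(-2\lambda^2+(\kappa+o(1))\lambda^{2/3})$, où $\kappa$ ne dépend pas du corps. Ceci limite les améliorations possibles d'une inégalité de Bitouzé, Laurent et Massart.

## 1. INTRODUCTION

Let $\mathrm P_n$ be the empirical measure of independent observations $U_1,\dots,U_n$ with law $\mathrm P$, and let $\nu_n=\sqrt n(\mathrm P_n-\mathrm P)$. Over the half-lines of $\mathbb R$, the supremum of $|\nu_n|$ exceeds $\lambda$ with probability at most $2e^{-2\lambda^2}$. This is the inequality of Dvoretzky, Kiefer and Wolfowitz [7], with the constant of Massart [11].

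Bitouzé, Laurent and Massart [5, Corollary 2] obtained the same leading exponent for much larger classes. If $\mathcal F$ consists of $[0,1]$ valued functions and its $\mathbb L^2(\mathrm P)$-entropy with bracketing satisfies $H(\delta)\le\gamma/\delta$ on $]0,1]$, then, with $C$ depending on $\gamma$,

$$\mathbb P^*\Big(\max_{k\le n}\sup_{f\in\mathcal F}\sqrt{k/n}\,|\nu_k(f)|>\lambda\Big)\le 2.5\,e^{-2\lambda^2+C\lambda}.\tag{1}$$

Their inequality for the Kaplan–Meier estimator is (1) applied to a class of influence functions, and they ask whether the correction $C\lambda$ is needed there. Our aim is to show that a correction is unavoidable in (1), by computing it exactly for a natural class.

Much is known about such corrections. For Gaussian fields with a finite dimensional parameter, the method of Pickands [15] gives exact asymptotics (see Piterbarg [16]). Talagrand [18] obtained nearly optimal polynomial factors for empirical processes with polynomial covering numbers. When the entropy itself is a power of $1/\delta$, there are bounds by Massart [10] for empirical processes, and by Adler and Samorodnitsky [1] and Samorodnitsky [17] for Gaussian processes. These rest on chaining or comparison, so they locate the second term of the exponent at best up to a constant factor. To our knowledge, an asymptotic equivalent of this term was not known for the class below, even in the Gaussian limit.

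Throughout, $K\subset\mathbb R^2$ is a convex body of area $|K|=1$, $\mathrm P$ is uniform on $K$, and $\mathcal K(B)$ is the family of nonempty compact convex subsets of $B$. Set

$$D_n=\sup_{C\in\mathcal K(K)}\big|\mathrm P_n(C)-|C|\big|,\qquad D_n^*=\max_{k\le n}\frac kn D_k .$$

The class $\mathcal K(K)$ satisfies $H(\delta)\le\gamma_0/\delta$ by [19, Corollary 2.7.9]. The constant $\gamma_0$ is absolute, by affine invariance and John's theorem. Hence (1) applies to $\sqrt nD_n^*$.

For a triangle $T$ with a distinguished side, called its base, let $\mathcal C(T)$ consist of the members of $\mathcal K(T)$ which contain the base. Let $W$ be planar white noise.

THEOREM 1. – *The limit*

$$\kappa=2\pi^{2/3}\lim_{|T|\to\infty}|T|^{-1/3}\ln\mathrm E\sup_{A\in\mathcal C(T)}e^{W(A)-|A|/2}$$

*exists and is positive and finite. For every $K$, as $\lambda\to\infty$,*

$$\sup_{n\ge1}\mathbb P\big(\sqrt nD_n\ge\lambda\big)=\exp\big(-2\lambda^2+(\kappa+o(1))\lambda^{2/3}\big).\tag{2}$$

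*The same expansion holds without the supremum if $\lambda\to\infty$ and $\lambda=o(n^{3/10})$. Both statements also hold for $D_n^*$.*

So $C\lambda$ cannot be replaced by $o(\lambda^{2/3})$ in (1), whatever the constant in front of the exponential.

The expectation defining $\kappa$ is a Wills functional (Vitale [20]; see Mourtada [14] for its metric properties). The use of Laplace transforms for tails of Gaussian suprema appears in Lifshits [8]. Superadditivity along a parabola goes back to Blaschke's construction of affine length. We borrow it from Bárány [4] and Ambrus and Bárány [2], who study points in convex position. We complement it by a reverse inequality, which is uniform over a family of Poisson processes having white noise as a limit. This replaces strong approximation, and lets us treat moderate and large deviations together.

Section 2 states the general form of Theorem 1 and its consequences. Section 3 presents the estimates for Poisson processes. The proofs occupy Section 4, apart from two routine ones given in Appendix A.

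## 2. DEVIATIONS OF THE CONVEX DISCREPANCY

### 2.1. Moderate and large deviations

For $\theta\in\mathbb R$ and $a\in[0,1]$, let

$$b_a=1+a(e^\theta-1),\qquad \Lambda_a(\theta)=\ln b_a-a\theta\ge0 .$$

The function $a\mapsto\Lambda_a(\theta)$ is concave. It attains its maximum $\Lambda(\theta)$ at $a=p$, where

$$p=\frac1\theta-\frac1{e^\theta-1},\qquad b:=b_p=\frac{e^\theta-1}\theta,\qquad\Lambda(\theta)=\ln b-1+\frac1b .$$

For $\theta=0$ we take $p=1/2$ and $b=1$. Note that $p\le1/2$ when $\theta\ge0$.

The function $\Lambda$ is even and strictly convex, and $\Lambda(\theta)<\theta^2/8$ for $\theta\ne0$. The relation

$$\varepsilon=\Lambda'(\theta)=\theta p(1-p)$$

defines an odd increasing homeomorphism from $\mathbb R$ onto $]-1,1[$. We use it to regard $\theta$ and $p$ as functions of $\varepsilon$. The Legendre transform of $\Lambda$ is

$$I(\varepsilon)=\theta\varepsilon-\Lambda(\theta)=2\varepsilon^2+\tfrac49\varepsilon^4+O(\varepsilon^6).$$

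Write $N_k=k\mathrm P_k$. For $\varepsilon\neq0$ and $\mathcal A\subset\mathcal K(K)$, consider the events

$$E_n(\varepsilon,\mathcal A)=\Big\{\sup_{C\in\mathcal A}\frac{N_n(C)-n|C|}{n\varepsilon}\ge1\Big\},\qquad E_n^*(\varepsilon,\mathcal A)=\Big\{\max_{k\le n}\sup_{C\in\mathcal A}\frac{N_k(C)-k|C|}{n\varepsilon}\ge1\Big\}.$$

They describe an excess of points if $\varepsilon>0$ and a deficit if $\varepsilon<0$. We omit $\mathcal A$ when it equals $\mathcal K(K)$. Limits are taken along any sequence of pairs $(n,\varepsilon)$ such that

$$\varepsilon\to\varepsilon_0\in\,]-1,1[,\qquad n\varepsilon^2\to\infty .\tag{3}$$

We denote by $\theta_0,p_0$ the values attached to $\varepsilon_0$. The lower bound requires that

$$K\text{ contains an ellipse of area larger than }p_0.\tag{4}$$

Every $K$ contains an ellipse of area $\pi/(3\sqrt3)>0.6$ (see Ball [3]). Thus (4) always holds when $\varepsilon_0\ge0$.

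THEOREM 2. – *There is a positive continuous function $\kappa(\cdot)$ on $]-1,1[$, independent of $K$ and with $\kappa(0)=\kappa$, such that under* (3) *and* (4),

$$\ln\mathbb P\big(E_n(\varepsilon)\big)=-nI(\varepsilon)+\big(\kappa(\varepsilon_0)+o(1)\big)(n\varepsilon^2)^{1/3}.$$

*The same is true for $E_n^*(\varepsilon)$. The upper bounds hold without* (4).

The first term fixes the area of the deviating set. The second term fixes its shape.

THEOREM 3. – *Assume* (3) *and* (4), *and let $\eta>0$. Let $\mathcal A$ consist of the sets of $\mathcal K(K)$ at Hausdorff distance at least $\eta$ from every ellipse of area $p_0$ contained in $K$. There is $c>0$ such that, eventually,*

$$\mathbb P\big(E_n(\varepsilon,\mathcal A)\mid E_n(\varepsilon)\big)\le\exp\big(-c(n\varepsilon^2)^{1/3}\big).$$

*Remark 1.* – For $\lambda=tn^{3/10}$ with fixed $t>0$, Theorem 2 gives

$$\ln\mathbb P(\sqrt nD_n\ge\lambda)+2\lambda^2=\big(\kappa t^{2/3}-\tfrac49t^4+o(1)\big)n^{1/5}.$$

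The range in Theorem 1 is therefore optimal. For large $n$, the bound $2e^{-2\lambda^2}$ fails if $t<(9\kappa/4)^{3/10}$ and holds if $t>(9\kappa/4)^{3/10}$.

### 2.2. Two consequences

COROLLARY 1. – *Let $B^0$ be the $\mathrm P$-Brownian bridge indexed by $\mathcal K(K)$. As $\lambda\to\infty$,*

$$\ln\mathbb P\big(\sup|B^0|\ge\lambda\big)=-2\lambda^2+(\kappa+o(1))\lambda^{2/3}.$$

In [5], the maximal form of (1) yields a bounded law of the iterated logarithm. For convex sets we obtain the next term exactly.

COROLLARY 2. – *For every $K$,*

$$\limsup_{n\to\infty}\frac{2nD_n^2-\ln\ln n}{(\ln\ln n)^{1/3}}=2^{-1/3}\kappa\quad a.s.$$

### 2.3. Comparison with general classes

The order $\lambda^{2/3}$ of our example is the largest possible under the assumptions of (1). This follows from the familiar combination of partitioning and concentration (compare [17, 18]). We claim no novelty for it.

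PROPOSITION 1. – *Let $\mathcal F$ be a countable class of measurable $[0,1]$ valued functions on any probability space, with $H(\delta)\le\gamma/\delta$ on $]0,1]$ and $\gamma\ge1$. The left hand side of* (1) *is at most $2\exp(-2\lambda^2+c(\gamma\lambda)^{2/3})$, where $c$ is absolute.*

## 3. EXPONENTIAL MOMENTS FOR POISSON PROCESSES

For $v>0$ and $\theta\ne0$, let $N$ be a planar Poisson process of intensity $\rho$, and set

$$X(A)=\theta N(A)-\frac v\theta|A|,\qquad\rho=\frac v{\theta(e^\theta-1)} .$$

For $\theta=0$, set $X(A)=\sqrt v\,W(A)-v|A|/2$, using the continuous version of $W$ on convex sets. In all cases $\mathrm Ee^{X(A)}=1$. Define

$$\mathcal Z_{\theta,v}(\mathcal A)=\mathrm E\sup_{A\in\mathcal A}e^{X(A)} .$$

Our families are Borel or analytic for the Hausdorff metric, so the suprema are measurable once the probability space is completed.

By affine invariance, $\mathcal Z_{\theta,v}(\mathcal C(T))$ depends only on $\theta$ and $v|T|$. We may therefore write

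$$\varphi_\theta(x)=\ln\mathcal Z_{\theta,v}(\mathcal C(T)),\qquad x^3=v|T| .$$

LEMMA 1. – *Given $\Theta$ and $a_0$, the quantity $\mathrm E\exp(2\sup_{\mathcal K(B)}|X|)$ is bounded uniformly over $|\theta|\le\Theta$, $v>0$ and convex bodies $B$ with $v|B|\le a_0$. For each $x$, the map $\theta\mapsto\varphi_\theta(x)$ is continuous on $\mathbb R$.*

PROPOSITION 2. – *The function $\varphi_\theta$ is nondecreasing, and*

$$\beta(\theta):=\lim_{x\to\infty}\frac{\varphi_\theta(x)}x=\sup_{x>0}\frac{\varphi_\theta(x)}x$$

*is positive, finite and continuous in $\theta\in\mathbb R$.*

The function in Theorem 2 will be

$$\kappa(\varepsilon)=\beta(\theta)\Big(\frac{\pi^2}{p(1-p)^2}\Big)^{1/3}.\tag{5}$$

*Remark 2.* – The family $\mathcal C(T)$ contains nested triangles of all areas between $0$ and $|T|$. Along them $W$ is a Brownian motion $(B_t)$. For $|T|=16$, the reflection principle gives

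$$\mathrm E\exp\max_{t\le16}(B_t-t/2)=10\Phi(2)+4\Phi'(2)>9.98,$$

where $\Phi$ is the standard normal distribution function. Hence $\kappa\ge2\pi^{2/3}16^{-1/3}\ln9.98>3.9$.

For a convex body $C$, let

$$\omega(C)=\inf_{o\in\operatorname{int}C}\big(|C|^2\,|(C-o)^\circ|\big)^{1/3},$$

where $^\circ$ denotes the polar body. Put $\omega(C)=0$ if $|C|=0$. The Blaschke–Santaló inequality and its equality case (see Meyer and Pajor [13]) state that, for convex bodies,

$$\omega(C)\le(\pi^2|C|)^{1/3},\quad\text{with equality exactly for ellipses.}\tag{6}$$

The function $\omega$ is upper semicontinuous. At a body this holds because it is an infimum of locally continuous functions, and at a null set it follows from (6). We take its maximum over an empty family to be $0$.

PROPOSITION 3. – *If $\mathcal A\subset\mathcal K(K)$ is closed, $\theta\to\theta_0\in\mathbb R$ and $v\to\infty$, then*

$$\limsup v^{-1/3}\ln\mathcal Z_{\theta,v}(\mathcal A)\le\beta(\theta_0)\max_{\mathcal A}\omega .$$

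## 4. PROOFS

In this section $|\theta|\le\Theta$ for a fixed $\Theta$. The letters $c,c'$ denote positive constants which may depend on $\Theta$ and $K$, and may change from line to line. Two elementary facts will be used repeatedly.

ARGUMENT 1 (cutting). – *The functional $\mathcal Z$ is subadditive under unions of families. Suppose all members of $\mathcal A$ are convex and lie in a finite union of convex polygons $B_i$ with disjoint interiors. Then*

$$\mathcal Z(\mathcal A)\le\prod_i\mathcal Z(\{C\cap B_i:\ C\in\mathcal A\}).$$

This follows from additivity and independence. The $i$th factor equals $1$ if $B_i$ lies in every $C$. It is bounded if $v|B_i|$ is bounded, by Lemma 1. It is at most $\exp\varphi_\theta((v|B_i|)^{1/3})$ if $B_i$ is a triangle whose base lies in every $C$.

ARGUMENT 2 (gluing). – *Let $\Pi$ be obtained from a convex polygon $Q$ by cutting off nonoverlapping corner triangles $T_j$ along their bases. If $A_j\in\mathcal C(T_j)$ for each $j$, then $\Pi\cup\bigcup_jA_j$ is convex.*

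Indeed, this set is the intersection of the sets $(Q\setminus T_j)\cup A_j$. Each of these is convex, since a segment from $A_j$ to $Q\setminus T_j$ meets the base of $T_j$.

### 4.1. Proof of Proposition 2

Take $v=1$ and $|T|=x^3$. Choose affine coordinates in which $T=\{\xi\ge0,\ \zeta\ge0,\ \xi+\zeta\le1\}$, with base joining $e_1=(1,0)$ to $e_2=(0,1)$. Since $\mathcal C(T)$ contains the base and $T$ itself, $e^{\varphi_\theta(x)}\ge\mathrm E\max(1,e^{X(T)})>1$ for $x>0$.

#### 4.1.1. Superadditivity

For $0<t<1$, the point $g=((1-t)^2,t^2)$ lies on the segment from $(1-t,0)$ to $(0,t)$. Let $T_1$ have base $[e_1,g]$ and apex $(1-t,0)$. Let $T_2$ have base $[g,e_2]$ and apex $(0,t)$. Their areas are $t^3|T|$ and $(1-t)^3|T|$.

By Argument 2, adding members of $\mathcal C(T_1)$ and $\mathcal C(T_2)$ to the triangle $e_1ge_2$ produces a member of $\mathcal C(T)$. Independence gives

$$\varphi_\theta(x)\ge\varphi_\theta(tx)+\varphi_\theta((1-t)x).$$

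Hence $\varphi_\theta$ is nondecreasing. By Fekete's lemma, $\varphi_\theta(x)/x$ tends to its supremum $\beta(\theta)\in\,]0,\infty]$. By Lemma 1, $\beta$ is lower semicontinuous.

#### 4.1.2. A reverse inequality

Let $x\ge2$ and $h=1/\lceil4x^3\rceil$. For $g=(g_1,g_2)\in T\cap h\mathbb Z^2$, set $\sigma=g_1+g_2$ and

$$\mathcal C_g=\big\{C\in\mathcal C(T):\ g\in C\subset\{\xi+\zeta\ge\sigma-2h\}\big\}.$$

These families cover $\mathcal C(T)$. To see this, let $z$ minimize $\xi+\zeta$ on $C$, and round both coordinates of $z$ up to the grid. If the resulting point $g$ is in $T$, then $g\in\operatorname{conv}(z,e_1,e_2)\subset C$, and $C\in\mathcal C_g$. Otherwise $C\in\mathcal C_{e_1}$.

The members of $\mathcal C_g$ lie in the union of four pieces:

- the triangle $e_1ge_2$, which they all contain;
- the triangle with base $[e_1,g]$ and apex $(\sigma,0)$, of area $x_1^3=(1-\sigma)g_2x^3$;
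- the triangle with base $[g,e_2]$ and apex $(0,\sigma)$, of area $x_2^3=(1-\sigma)g_1x^3$;
- the strip $T\cap\{\sigma-2h\le\xi+\zeta\le\sigma\}$, of area at most $4hx^3\le1$.

We have $x_1^3+x_2^3\le x^3/4$. Therefore $x_1+x_2\le x$ and $x_1,x_2\le2x/3$. The number $y=\max(x_1,x/3)$ thus satisfies $x_1\le y\le2x/3$ and $x_2\le x-y$. There are $O(x^6)$ grid points, so Argument 1 and monotonicity yield

$$\varphi_\theta(x)\le\sup_{x/3\le y\le2x/3}\big(\varphi_\theta(y)+\varphi_\theta(x-y)\big)+c_1\ln x,\tag{7}$$

with $c_1$ depending only on $\Theta$.

#### 4.1.3. Conclusion

Put $\psi(x)=\varphi_\theta(x)+2c_1\ln x$. If $x\ge21$ and $x/3\le y\le2x/3$, then $y(x-y)\ge2x^2/9\ge x^{3/2}$. Thus (7) gives

$$\psi(x)\le\sup_{x/3\le y\le 2x/3}\big(\psi(y)+\psi(x-y)\big).$$

Fix an integer $L\ge7$. Iterating until all arguments lie in $[L,3L]$, we get $\psi(x)/x\le\sup_{L\le y\le3L}\psi(y)/y$ for all $x\ge L$. Consequently, with $j$ an integer,

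$$\beta(\theta)\le\max_{L\le j\le3L}\frac{\varphi_\theta(j+1)}j+\frac{2c_1\ln(3L)}L<\infty .$$

By Lemma 1, the upper limit of $\beta$ at $\theta_0$ is at most $(1+1/L)\beta(\theta_0)+2c_1\ln(3L)/L$. Letting $L\to\infty$ proves upper semicontinuity. □

### 4.2. Proof of Proposition 3

#### 4.2.1. Circumscribed polygons

Fix $m\ge4$, and let $u_j$ be the unit vector of angle $2\pi j/m$, with indices modulo $m$. For a convex body $C\subset K$, let $\ell_j$ be the supporting line with outer normal $u_j$. Let $z_j(C)$ be the midpoint of $C\cap\ell_j$.

The lines $\ell_j$ bound a polygon $Q_m(C)$, whose vertices are the points $w_j=\ell_j\cap\ell_{j+1}$, possibly repeated. This polygon is tiled by $\Pi(C)=\operatorname{conv}(z_1,\dots,z_m)$ and the triangles $T_j(C)$ with base $[z_j,z_{j+1}]$ and apex $w_j$. Some of the tiles may be degenerate.

A nondegenerate $T_j(C)$ has apex angle $\pi-2\pi/m$. Hence $Q_m(C)$ is within Hausdorff distance $\operatorname{diam}(K)\tan(\pi/m)$ of $C$.

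We shall need a discrete form of a classical bound on affine perimeter (compare Lutwak [9]):

$$\sum_j|T_j(C)|^{1/3}\le\omega(Q_m(C)).\tag{8}$$

To prove it, put the origin at any interior point of $Q=Q_m(C)$. Write $\ell_j=\{\langle\cdot,y_j\rangle=1\}$ and $d_j=\det(y_j,y_{j+1})>0$. The map $z\mapsto(\langle z,y_j\rangle,\langle z,y_{j+1}\rangle)$ multiplies areas by $d_j$. It sends $z_j,w_j,z_{j+1}$ to $(1,1-s),(1,1),(1-t,1)$, for some $s,t\ge0$.

Let $R_j$ be the union of the triangles $0z_jw_j$ and $0w_jz_{j+1}$. Then $d_j|T_j|=st/2$ and $d_j|R_j|=(s+t)/2$, so that

$$|T_j|\le|R_j|^2\,d_j/2.$$

The $R_j$ tile $Q$. The triangles $0y_jy_{j+1}$ have areas $d_j/2$, do not overlap, and lie in $Q^\circ$. Hölder's inequality gives $\sum_j|T_j|^{1/3}\le|Q|^{2/3}|Q^\circ|^{1/3}$, which proves (8).

#### 4.2.2. Covering

Let $v\ge2$. Call a set thin if it contains no disc of radius $1/v$ centered on $v^{-1}\mathbb Z^2$. A thin convex set has inradius at most $2/v$, hence width $O(1/v)$. The thin members of $\mathcal A$ therefore lie in $O(v^2)$ fixed strips of width $O(1/v)$, each member in a single strip. By Lemma 1, applied to the intersections of these strips with $K$, they contribute $O(v^2)$ to $\mathcal Z_{\theta,v}(\mathcal A)$.

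Classify the other members according to the center of such a disc, and to the cells containing $z_1(C),\dots,z_m(C)$ in a square grid with cells of diameter $v^{-2}$. There are $O(v^{4m+2})$ classes. Fix a class and a member $C_1$ of it. Put the origin at the common center, and let $r=1+1/v$.

Every $C$ in the class contains the disc of radius $1/v$ about the origin. Hence $rC$ contains the $v^{-2}$-neighbourhood of $C$, and in particular the points $z_j(C_1)$. Likewise $z_j(C)\in rC_1$ for each $j$. It follows that

$$r^{-1}\Pi(C_1)\subset C\subset rQ_m(C_1).$$

The polygon on the right is tiled by $r^{-1}\Pi(C_1)$, the triangles $r^{-1}T_j(C_1)$, and at most $m$ trapezoids of area $O(1/v)$. Apply Argument 1, the bound $\varphi_\theta(x)\le\beta(\theta)x$, and (8). Summing over classes gives

$$\ln\mathcal Z_{\theta,v}(\mathcal A)\le\beta(\theta)v^{1/3}\sup_{C\in\mathcal A,\ |C|>0}\omega(Q_m(C))+c_m\ln v .$$

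Let $v\to\infty$ and $\theta\to\theta_0$, using the continuity of $\beta$. Then let $m\to\infty$. Since $Q_m(C)\to C$ uniformly, $\mathcal A$ is compact and $\omega$ is upper semicontinuous, the supremum has upper limit at most $\max_{\mathcal A}\omega$. □

### 4.3. Proof of Theorems 2 and 3

Set $V=n\theta^2=n\varepsilon^2/(p(1-p))^2$, which tends to infinity under (3). Let $\mathrm{Po}(k;\mu)=e^{-\mu}\mu^k/k!$. Stirling's formula gives

$$\mathrm{Po}(k;\mu)\ge c/\sqrt n\quad\text{when }\mu\asymp n\text{ and }k-\mu=O(\sqrt n).\tag{9}$$

#### 4.3.1. Upper bound

We prove that, for every closed $\mathcal A\subset\mathcal K(K)$,

$$\limsup\frac{\ln\mathbb P(E_n^*(\varepsilon,\mathcal A))+nI(\varepsilon)}{V^{1/3}}\le\beta(\theta_0)\max\{\omega(C):\ C\in\mathcal A,\ |C|=p_0\}.\tag{10}$$

Cover $[0,1]$ by $O(\sqrt V)$ closed subintervals of length at most $V^{-1/2}$. For such an interval $J$, let $\mathcal A_J=\{C\in\mathcal A:|C|\in J\}$. If this family is nonempty, set

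$$L_k=\sup_{C\in\mathcal A_J}e^{\theta N_k(C)}b_{|C|}^{-k}=\sup_{C\in\mathcal A_J}\exp\big(\theta(N_k(C)-k|C|)-k\Lambda_{|C|}(\theta)\big).$$

As a supremum of martingales, $(L_k)$ is a submartingale. We have $\partial_a^2\Lambda_a=-(e^\theta-1)^2/b_a^2\le-c\theta^2$, so

$$0\le\Lambda_a(\theta)\le\Lambda(\theta)-c\theta^2(a-p)^2.$$

Since $\theta\varepsilon>0$, Doob's inequality gives

$$\mathbb P(E_n^*(\varepsilon,\mathcal A_J))\le\exp\big(-nI(\varepsilon)-cV\operatorname{dist}(p,J)^2\big)\,\mathrm EL_n .\tag{11}$$

To bound $\mathrm EL_n$, pick $a\in J$ and take $v_J=Vb/b_a$. The corresponding intensity is $\rho=n/b_a$, and $v_J|C|/\theta=\rho(b_{|C|}-1)$. Conditioning on $N(K)$, we find

$$\mathcal Z_{\theta,v_J}(\mathcal A_J)=\sum_{k\ge0}\mathrm E\sup_{C\in\mathcal A_J}\mathrm{Po}(k;\rho b_{|C|})\,e^{\theta N_k(C)}b_{|C|}^{-k}.$$

On $\mathcal A_J$ we have $|\rho b_{|C|}-n|\le cn|\theta|V^{-1/2}=c\sqrt n$. Keep only the terms with $n\le k\le n+\sqrt n$. By (9) and $\mathrm EL_k\ge\mathrm EL_n$,

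$$\mathrm EL_n\le c'\,\mathcal Z_{\theta,v_J}(\mathcal A_J).\tag{12}$$

Fix $\delta>0$. Since $v_J\asymp V$, Proposition 3 for $\mathcal K(K)$ bounds (12) by $e^{c'V^{1/3}}$, uniformly in $J$. By (11), the intervals missing $[p_0-\delta,p_0+\delta]$ contribute in total at most $\exp(-nI(\varepsilon)-c\delta^2V)$, eventually.

For the remaining intervals, eventually $v_J\le(1+c\delta)V$, and $\mathcal A_J$ is contained in the closed family

$$\mathcal A^\delta=\{C\in\mathcal A:\ ||C|-p_0|\le2\delta\}.$$

By (11), (12) and Proposition 3, the left hand side of (10) is at most $(1+c\delta)^{1/3}\beta(\theta_0)\max_{\mathcal A^\delta}\omega$. Letting $\delta\to0$ proves (10), by compactness and upper semicontinuity.

#### 4.3.2. Lower bound

Assume (4). Fix $x>0$ and let $m=\lfloor(\pi^2pV)^{1/3}/x\rfloor$, which tends to infinity. Eventually $K$ contains an affinely regular $m$-gon $Q$ of area $p/\cos^2(\pi/m)$.

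The midpoints of the sides of $Q$ span a polygon $\Pi$ of area $p$. The rest of $Q$ consists of $m$ triangles $T_j$ of equal area, based on the sides of $\Pi$. Their total area is $s=p\tan^2(\pi/m)\to0$. Moreover $V|T_j|\ge x^3$ and $V|T_j|\to x^3$.

Use the Poisson process with $v=V$, so that $\rho=n/b$ and $X(A)=\theta(N(A)-n|A|)$. Set

$$Y_j=\sup_{\mathcal C(T_j)}X\ge0,\qquad Y=\sum_jY_j,\qquad R=\sum_jN(T_j).$$

By independence, $\mathrm Ee^Y\ge e^{m\varphi_\theta(x)}$. We first show that this expectation is carried by the event

$$G=\big\{Y+|\theta|\,|R-\rho s|\le\sqrt V\big\}.$$

Under the probability with density $e^Y/\mathrm Ee^Y$, the configuration in $T_j$ has density $e^{Y_j}/\mathrm Ee^{Y_j}\le e^{Y_j}$. By Lemma 1, the variables

$$Y_j+|\theta|\,\big|N(T_j)-\rho|T_j|\big|=Y_j+|X(T_j)-\mathrm EX(T_j)|$$

have bounded expectations under this probability, with a bound depending on $x$. As $m=o(\sqrt V)$, Markov's inequality shows that eventually

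$$\mathrm E(e^Y\mathbf 1_G)\ge\tfrac12e^{m\varphi_\theta(x)}.\tag{13}$$

Let $q=p+\varepsilon$. The definitions of Section 2.1 give

$$nq=\rho pe^\theta,\qquad n(1-q)=\rho(1-p),\qquad nq-\rho p=n\theta p .$$

Given $N(K)=n$, the points in $K$ form a uniform sample, and $E_n(\varepsilon)$ is the event $\{\sup_{\mathcal K(K)}X\ge n\theta\varepsilon\}$. By Argument 2, it occurs as soon as $\theta(N(\Pi)-nq)+Y\ge0$.

Let $\mathcal I$ be the set of integers $i$ such that

$$0\le\theta(i-nq)+Y\le1+|\theta|.$$

It has at least $1/|\theta|$ elements. The configurations in $\Pi$, in the triangles and in $K\setminus Q$ are independent. Therefore

$$\mathbb P(E_n(\varepsilon))\ge\frac1{\mathrm{Po}(n;\rho)}\,\mathrm E\Big[\mathbf 1_G\sum_{i\in\mathcal I}\mathrm{Po}(i;\rho p)\,\mathrm{Po}\big(n-R-i;\rho(1-p-s)\big)\Big].$$

On $G$, for $i\in\mathcal I$ and large $V$, we have $|i-nq|\le2\sqrt n$. We also have

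$$|n-R-i-\rho(1-p-s)|=|(nq-i)+(\rho s-R)|\le3\sqrt n .$$

By (9), the last Poisson weight is at least $c/\sqrt n$, while

$$\mathrm{Po}(i;\rho p)=\mathrm{Po}(i;nq)\,e^{-n\theta\varepsilon-\theta(i-nq)}\ge\frac c{\sqrt n}\,e^{-n\theta\varepsilon+Y}.$$

Finally, $\mathrm{Po}(n;\rho)=\mathrm{Po}(n;n)e^{-n\Lambda(\theta)}\le n^{-1/2}e^{-n\Lambda(\theta)}$. Together with (13), these bounds give

$$\mathbb P(E_n(\varepsilon))\ge cV^{-1/2}\exp\big(-nI(\varepsilon)+m\varphi_\theta(x)\big).$$

By Lemma 1, $\varphi_\theta(x)\to\varphi_{\theta_0}(x)$. Passing to the limit, and then letting $x\to\infty$, we obtain

$$\liminf\frac{\ln\mathbb P(E_n(\varepsilon))+nI(\varepsilon)}{V^{1/3}}\ge\beta(\theta_0)(\pi^2p_0)^{1/3}.\tag{14}$$

#### 4.3.3. Conclusion

Since $E_n\subset E_n^*$, inequalities (6), (10) and (14) prove Theorem 2, with $\kappa(\cdot)$ given by (5).

For the family of Theorem 3, the maximum in (10) is taken over a compact family containing no ellipse. By (6) and upper semicontinuity, it is strictly smaller than $(\pi^2p_0)^{1/3}$. Comparing (10) with (14) proves Theorem 3. □

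### 4.4. Proof of Theorem 1 and Corollary 1

The statement about $\kappa$ is Proposition 2 at $\theta=0$. For $\varepsilon=\lambda/\sqrt n$, we have $\{\sqrt nD_n\ge\lambda\}=E_n(\varepsilon)\cup E_n(-\varepsilon)$, and likewise with stars.

If $\lambda=o(n^{3/10})$, then $nI(\pm\varepsilon)=2\lambda^2+o(\lambda^{2/3})$. Theorem 2 with $\varepsilon_0=0$ gives the expansion in this range. It also gives the lower bound in (2).

For the upper bound in (2), it is enough to consider sequences with $\lambda\to\infty$ and $\varepsilon\to\varepsilon_0\in[0,1]$, because $D_n^*\le1$. If $\varepsilon_0=0$, use Theorem 2 and $I(\varepsilon)\ge2\varepsilon^2$. If $\varepsilon_0>0$, choose $\varepsilon'\in\,]0,\varepsilon_0[$ so close to $\varepsilon_0$ that

$$I(\varepsilon')\ge4\varepsilon_0\varepsilon'-\Lambda(4\varepsilon_0)>2\varepsilon_0^2 .$$

The upper bound of Theorem 2 at $\pm\varepsilon'$ then shows that $\mathbb P(D_n^*\ge\varepsilon)\le e^{-2\lambda^2}$ eventually. Theorem 1 follows.

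The class $\mathcal K(K)$ is Donsker (Bolthausen [6]; this also follows from its entropy bound). By the portmanteau theorem, for each $\lambda>1$ there is $n\ge\lambda^4$ such that

$$\tfrac12\mathbb P(\sqrt nD_n\ge\lambda)\le\mathbb P(\sup|B^0|\ge\lambda)\le2\,\mathbb P(\sqrt nD_n\ge\lambda-1/\lambda).$$

Applying Theorem 1 to both sides proves Corollary 1. □

### 4.5. Proof of the law of the iterated logarithm (Corollary 2)

Put $l_n=\ln\ln n$ and $t_0=2^{-1/3}\kappa$. For $t>0$, define $\lambda_n>0$ by $2\lambda_n^2=l_n+tl_n^{1/3}$. By Theorem 1, both $\mathbb P(\sqrt nD_n\ge\lambda_n)$ and $\mathbb P(\sqrt nD_n^*\ge\lambda_n)$ are of the form

$$\exp\big(-l_n+(t_0-t+o(1))\,l_n^{1/3}\big).\tag{15}$$

Let $t>t_0$ and $n_j=\lfloor\exp(j/\ln j)\rfloor$. Then $l_{n_j}=\ln j+O(\ln\ln j)$, so (15) is summable along $(n_j)$. Also $n_j/n_{j-1}=1+O(1/\ln j)$. By the Borel–Cantelli lemma, almost surely, for large $j$ and $n_{j-1}<n\le n_j$,

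$$2nD_n^2\le\frac{n_j}{n_{j-1}}\,2\lambda_{n_j}^2=l_n+tl_n^{1/3}+O(1).$$

Now let $t<t_0$, $n_j=j!$ and $m_j=n_j-n_{j-1}$. The blocks of observations with indices in $]n_{j-1},n_j]$ are independent. At $n=m_j$, the quantity (15) eventually exceeds $1/j$. Hence, almost surely, infinitely often,

$$n_jD_{n_j}\ge\sqrt{m_j}\,\lambda_{m_j}-n_{j-1}D_{n_{j-1}}.$$

By the first part, the last term is $O(\sqrt{n_j(\ln j)/j})$. Thus $\sqrt{n_j}D_{n_j}\ge\lambda_{n_j}-O(j^{-1/3})$ infinitely often, and the upper limit is at least $t$. □

## 5. CONCLUSION

### 5.1. Censored data

Theorem 1 and Proposition 1 show that $\lambda^{2/3}$ is the exact order to which the correction in (1) can be reduced. They give no lower bound for the Kaplan–Meier estimator itself. They do show that the bound $2e^{-2\lambda^2}$, asked for in [5, Remark 4], cannot be derived from the range of the influence functions and the order of their entropy alone.

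### 5.2. Remaining questions

We have no closed form for $\kappa$. If $K$ contains no ellipse of area $p_0$, which can happen for large deficits, then (6) and (10) give an upper bound with a coefficient strictly smaller than $\kappa(\varepsilon_0)$. We have not determined the exact coefficient in that case, nor for nonuniform distributions.

## APPENDIX A

### A.1. Proof of Lemma 1

Let $\theta\ne0$ and $a=v|B|$. Set $R=N(B)$ and $\mu=\mathrm ER$, so that $\theta^2\mu=a/b$. Realize the points in $B$ as the first $R$ terms of a uniform sequence independent of $R$, with empirical processes $\nu_k$. For $C\in\mathcal K(B)$,

$$X(C)=\theta\sqrt R\,\nu_R(C)+\frac{|C|}{|B|}\big(\theta(R-\mu)-ap\big).\tag{16}$$

Inequality (1) with $\gamma=\gamma_0$ gives $\mathrm E\exp(t\sup|\nu_k|)\le ce^{ct^2}$ for all $k$ and $t\ge0$, with $c$ absolute. Therefore

$$\mathrm E\exp\big(4|\theta|\sqrt R\sup|\nu_R|\big)\le c\exp\big(\mu(e^{16c\theta^2}-1)\big).$$

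The Laplace transform of the Poisson law also gives

$$\mathrm E\exp\big(4|\theta||R-\mu|\big)\le2\exp\big(\mu(e^{4|\theta|}-1-4|\theta|)\big).$$

Both right hand sides are bounded for $|\theta|\le\Theta$ and $a\le a_0$, because $\theta^2\mu$ is. The Cauchy–Schwarz inequality proves the moment bound for $\theta\neq0$.

Now fix $v$ and $B$, and let $\theta\to0$. Then $p\to1/2$, $\theta^2R\to a$ in probability, and $\theta(R-\mu)$ converges in law to a centered normal variable of variance $a$. By the Donsker property, $\nu_R$ converges jointly with it to an independent Brownian bridge, whose law is symmetric.

Hence (16) converges in law in $\ell^\infty(\mathcal K(B))$ to $\sqrt v\,W-v|\cdot|/2$. Fatou's lemma extends the moment bound to $\theta=0$. Uniform integrability gives $\varphi_\theta(x)\to\varphi_0(x)$.

For $\theta\ne0$, with $N_k$ counting a uniform sample in $T$ and $a=x^3$,

$$e^{\varphi_\theta(x)}=\sum_k\mathrm{Po}(k;\mu)\,\mathrm E\sup_{A\in\mathcal C(T)}\exp\Big(\theta N_k(A)-\frac{x^3|A|}{\theta|T|}\Big).$$

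The terms are continuous in $\theta$, and the series converges locally uniformly on $\mathbb R\setminus\{0\}$. □

### A.2. Proof of Proposition 1

If $\lambda^2<\gamma$, the bound is trivial for $c\ge2$. Otherwise let $\delta=\gamma^{1/3}\lambda^{-2/3}\le1$, and cover $\mathcal F$ by at most $e^{\gamma/\delta}$ brackets $[g,g']$ of diameter at most $\delta$. For each bracket meeting $\mathcal F$,

$$S_k=\sup_{f\in\mathcal F\cap[g,g']}k(\mathrm P_k-\mathrm P)f$$

is a submartingale.

Apply the bracketing maximal inequality [19, Theorem 2.14.2] to the functions $f-g$, with envelope $g'-g$. It gives

$$\mathrm ES_n\le c\sqrt n\int_0^\delta\sqrt{1+H(u)}\,du\le c'\sqrt{n\gamma\delta}.$$

Changing one observation changes $S_n$ by at most $1$. The bounded differences estimate [12] then gives $\mathrm Ee^{tS_n}\le\exp(t\mathrm ES_n+nt^2/8)$.

Use Doob's inequality with $t=4\lambda/\sqrt n$, sum over the brackets, and treat the opposite sign in the same way. The resulting bound is

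$$2\exp\big(-2\lambda^2+\gamma/\delta+4c'\lambda\sqrt{\gamma\delta}\big)=2\exp\big(-2\lambda^2+(1+4c')(\gamma\lambda)^{2/3}\big).\qquad\square$$

## REFERENCES

[1] R.J. ADLER and G. SAMORODNITSKY, Tail behaviour for the suprema of Gaussian processes with applications to empirical processes, *Ann. Probab.* 15 (1987) 1339–1351.

[2] G. AMBRUS and I. BÁRÁNY, Longest convex chains, *Random Structures Algorithms* 35 (2009) 137–162.

[3] K. BALL, Volume ratios and a reverse isoperimetric inequality, *J. London Math. Soc.* 44 (1991) 351–359.

[4] I. BÁRÁNY, Sylvester's question: the probability that $n$ points are in convex position, *Ann. Probab.* 27 (1999) 2020–2034.

[5] D. BITOUZÉ, B. LAURENT and P. MASSART, A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator, *Ann. Inst. Henri Poincaré Probab. Statist.* 35 (1999) 735–763.

[6] E. BOLTHAUSEN, Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$, *Z. Wahrscheinlichkeitstheor. Verw. Geb.* 43 (1978) 173–181.

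[7] A. DVORETZKY, J. KIEFER and J. WOLFOWITZ, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Ann. Math. Statist.* 27 (1956) 642–669.

[8] M.A. LIFSHITS, Tail probabilities of Gaussian suprema and Laplace transform, *Ann. Inst. Henri Poincaré Probab. Statist.* 30 (1994) 163–179.

[9] E. LUTWAK, Extended affine surface area, *Adv. Math.* 85 (1991) 39–68.

[10] P. MASSART, Rates of convergence in the central limit theorem for empirical processes, *Ann. Inst. Henri Poincaré Probab. Statist.* 22 (1986) 381–423.

[11] P. MASSART, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990) 1269–1283.

[12] C. McDIARMID, On the method of bounded differences, in: *Surveys in Combinatorics 1989*, Cambridge University Press, 1989, pp. 148–188.

[13] M. MEYER and A. PAJOR, On the Blaschke–Santaló inequality, *Arch. Math.* 55 (1990) 82–93.

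[14] J. MOURTADA, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279, 2023.

[15] J. PICKANDS III, Upcrossing probabilities for stationary Gaussian processes, *Trans. Amer. Math. Soc.* 145 (1969) 51–73.

[16] V.I. PITERBARG, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, American Mathematical Society, Providence, 1996.

[17] G. SAMORODNITSKY, Probability tails of Gaussian extrema, *Stochastic Process. Appl.* 38 (1991) 55–84.

[18] M. TALAGRAND, Sharper bounds for Gaussian and empirical processes, *Ann. Probab.* 22 (1994) 28–76.

[19] A.W. VAN DER VAART and J.A. WELLNER, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[20] R.A. VITALE, The Wills functional and Gaussian processes, *Ann. Probab.* 24 (1996) 2172–2178.
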